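# Approximate KKT Conditions at Optimal and Minimax Levels without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang showed that a locally Lipschitz program whose objective is bounded below has almost regular approximate solutions satisfying an approximate KKT condition, with no constraint qualification. For a convex set constraint, we extend this result from the infimum to minimax values whose linking condition survives a relaxation of the inequalities. We add complementarity and the best possible bound on the multipliers. For the infimum itself, the set constraint need only be closed. Again for a convex set constraint, we prove that the Čech cohomology of the feasible level sets can change only at approximate KKT values. A mountain pass theorem follows, as does a multiplicity theorem for compact feasible sets.

**Key words:** Nonlinear programming, Approximate solution, Nonlinear Lagrangian, Minimax value, Ekeland's variational principle

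## 1. Introduction

A constrained program may have no optimal solution, and an optimal solution may have no Lagrange multipliers. Penalty functions and Ekeland's principle [9] give approximate substitutes for both. Building on Loridan [15], Huang and Yang [12, Propositions 4.4 and 4.5] used nonlinear Lagrangians to obtain, for locally Lipschitz data, an almost regular $\epsilon$-solution at which the KKT condition holds up to $\epsilon$. Its multipliers are positive exactly on the violated constraints, and no constraint qualification is needed.

Such conditions have since been studied extensively. Local minimizers satisfy the approximate KKT condition [1] and its complementary form [2]; see [19] for Lipschitz data. Kruger and Mehlitz [14] treat approximate minimizers of non-Lipschitz problems. Cuong, Kruger and Thao [8] treat minimizing and stationary sequences when the infimum need not be attained.

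Saddle points belong to a separate theory. The topology of the feasible level sets is governed by KKT points under the linear independence or Mangasarian–Fromovitz qualification, together with compactness [11, 13]. There is a similar theory for sets of positive reach [10]. On a general feasible set one can use the weak slope [7], but that notion does not itself supply multipliers for the given constraints.

In this paper we show that the conclusion of Huang and Yang, including its sign condition, also holds at saddle levels when the set constraint is convex. The inequality constraints may be nonconvex and arbitrarily degenerate. To our knowledge this has not been proved before. The results also sharpen the known ones at the optimal level: we determine the exact worst-case size of the multipliers and the exact range of attainable complementarity rates.

Section 2 contains definitions and a deformation lemma. Section 3 proves the minimax theorem and the optimality of its multiplier bound. Section 4 relates approximate KKT values to the topology of the feasible set, and Section 5 gives conclusions.

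## 2. Preliminaries

Consider the problem

$$\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m,$$

where $X\subseteq R^n$ is closed and $f,g_j:R^n\to R$ are locally Lipschitz. Put

$$g=\max_j g_j,\qquad X(t)=\{x\in X:g(x)\le t\},\qquad X_0=X(0).$$

We assume $X_0\neq\emptyset$ and write $M_P$ for the optimal value. The closed unit ball is $B$, and $t^+=\max\{t,0\}$. For $\mu\in R^m_+$ we put $|\mu|=\sum_j\mu_j$.

The symbols $\partial h$, $h^\circ(x;v)$ and $N_X$ denote Clarke's subdifferential, directional derivative and normal cone. We use the following facts from [6, Chapter 2], along with the sum, chain and maximum rules.

- The function $h^\circ$ is upper semicontinuous, and $h^\circ(x;\cdot)$ is the support function of $\partial h(x)$.
- The map $\partial h$ is locally bounded and has closed graph. For convex $X$, the graph of $N_X$ is closed.
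- A local minimizer $x$ of $h$ on $X$ satisfies $0\in\partial h(x)+N_X(x)$.

**DEFINITION 2.1** [15]. *A point $x\in X(\epsilon)$ is an almost regular $\epsilon$-solution of (P) if $f(x)\le M_P+\epsilon$ and $f(x)\le f(y)+\epsilon\|y-x\|$ for all $y\in X_0$.*

**DEFINITION 2.2.** *A pair $(x,\mu)\in X\times R^m_+$ is an $\eta$-KKT pair if $\mu_j>0$ exactly when $g_j(x)>0$, and*

$$0\in\partial f(x)+\sum_{j=1}^m\mu_j\partial g_j(x)+\eta B+N_X(x).$$

Proposition 4.5 of [12] says that, if $\inf_Xf>0$, some almost regular $\epsilon$-solution belongs to an $\epsilon$-KKT pair.

**DEFINITION 2.3.** *Let $r\ge0$ and $\eta>0$. A point $x\in X$ is $(r,\eta)$-critical if*

$$0\in\partial f(x)+[0,r]\,\partial g(x)+\eta B+N_X(x).$$

**PROPOSITION 2.1** [9]. *Let $F$ be a real-valued lower semicontinuous function, bounded below on a nonempty complete metric space $(Y,d)$. For each $\eta>0$ there is $y\in Y$ with $F(y)\le F(y')+\eta d(y,y')$ for all $y'\in Y$.*

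**PROPOSITION 2.2.** *Let $x$ be $(r,\eta/2)$-critical, where $r=0$ if $g(x)\le0$. For every $r'>r$ there is an $\eta$-KKT pair $(x,\mu)$ with $|\mu|<r'$.*

*Proof.* If $g(x)\le0$, take $\mu=0$. Otherwise the maximum rule gives $\xi_j\in\partial g_j(x)$ and $\mu\in R^m_+$, supported on $\{j:g_j(x)=g(x)\}$, such that $|\mu|\le r$ and

$$0\in\partial f(x)+\sum_j\mu_j\xi_j+\tfrac\eta2B+N_X(x).$$

Add a small $\sigma>0$ to every $\mu_j$ with $g_j(x)>0$. This increases the residual by at most $\sigma\sum_j\|\xi_j\|$ and $|\mu|$ by at most $m\sigma$. □

The next result adapts Chang's pseudo-gradient construction [5]. One flow serves a whole interval of multipliers.

**PROPOSITION 2.3.** *Let $X$ be convex, $\eta>0$, and $r:X\to R_+$ continuous. Let $A\subseteq U\subseteq X$, with $A$ closed and $U$ open in $X$. Suppose that no $x\in A$ is $(r(x),\eta)$-critical. Then there is a continuous map $z:R_+\times X\to X$ with $z(0,y)=y$ whose trajectories $z(t)=z(t,y)$ have the following properties.*

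*(i) They are 1-Lipschitz. Those starting outside $U$ are constant, and those starting in $U$ stay in $U$.*

*(ii) For almost every $t$,*

$$(f\circ z)'(t)+r(z(t))\,[(g\circ z)'(t)]^+\le\begin{cases}-\eta,&z(t)\in A,\\0,&z(t)\notin A.\end{cases}\tag{2.1}$$

*In particular, $f$ is nonincreasing along trajectories.*

*Proof.* The support function of the compact convex set $\partial f(y)+[0,r(y)]\partial g(y)$ is

$$h(y,v)=f^\circ(y;v)+r(y)[g^\circ(y;v)]^+.$$

It is upper semicontinuous in $(y,v)$ and sublinear in $v$.

Let $x\in A$. Strict separation gives a unit vector $v$ in the polar of $N_X(x)$ with $h(x,v)<-\eta$. This polar is the closure of the cone generated by $X-x$. After a small change of $v$, we may therefore assume that $v=(p-x)/\tau$ with $p\in X$, $\tau>0$ and $\|v\|<1$.

Put $v_x(y)=(p-y)/\tau$. This vector is tangent to $X$ at every $y\in X$. On a neighbourhood $U_x\subseteq U$ of $x$, open in $X$, it satisfies $\|v_x(y)\|<1$ and $h(y,v_x(y))<-\eta$.

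The sets $U_x$ and $X\setminus A$ cover $X$. Assign the zero field to $X\setminus A$, and combine the fields by a locally finite, locally Lipschitz partition of unity. We obtain a locally Lipschitz tangent field $V$ with $\|V\|\le1$ that vanishes outside $U$. It satisfies $h(y,V(y))\le0$ on $X$ and $h(y,V(y))\le-\eta$ on $A$.

Let $\Pi$ be the projection onto $X$ and let $z$ be the flow of $V\circ\Pi$. The set $X$ is invariant, because

$$\frac{d}{dt}\,\frac12\operatorname{dist}(z,X)^2=\langle z-\Pi z,V(\Pi z)\rangle\le0.$$

Uniqueness of trajectories gives (i). For almost every $t$ the left side of (2.1) is at most $h(z(t),V(z(t)))$, which gives (ii). □

## 3. Almost Regular Solutions of Minimax Problems and the Size of Their Multipliers

In this section we replace the point $x$ in (P) by a path or a surface.

Let $K$ be a nonempty compact metric space, $K_0\subseteq K$ a closed set, and $\gamma_0:K_0\to X_0$ a continuous map. Let $\Gamma$ be the set of continuous maps $K\to X$ that agree with $\gamma_0$ on $K_0$, with the uniform distance. Consider

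$$(\mathrm P_K)\qquad\inf\ F(\gamma):=\max_Kf\circ\gamma\quad\text{s.t.}\quad\gamma\in\Gamma,\quad\max_Kg_j\circ\gamma\le0,\quad j=1,\dots,m.$$

Its perturbation function is

$$\beta(t)=\inf\{F(\gamma):\gamma\in\Gamma,\ \gamma(K)\subseteq X(t)\}.$$

If $K$ is a point and $K_0=\emptyset$, this is (P). If $K=[0,1]$ and $K_0=\{0,1\}$, it is the mountain pass problem on $X_0$.

Fix $\delta>0$. With the convention $\max\emptyset=-\infty$, we impose the linking condition

$$\max_{K_0}f\circ\gamma_0<\beta(\delta)\le\beta(0)<+\infty,\tag{3.1}$$

and we put $\Delta=\beta(0)-\beta(\delta)$. For (P), condition (3.1) only says that $f$ is bounded below on $X(\delta)$.

The following is our first main result.

**PROPOSITION 3.1.** *Suppose that $X$ is convex, or that $K$ is a point and $K_0=\emptyset$. Assume (3.1). Let $\eta>0$, and let $\ell:[0,\delta]\to(0,\infty)$ be continuous with*

$$\int_0^\delta\ell(t)\,dt>\Delta.\tag{3.2}$$

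*Then there exist $\gamma\in\Gamma$, $x\in\gamma(K)$ and $\mu\in R^m_+$ such that*

*(i) $g<\delta$ on $\gamma(K)$, and $F(\gamma)\le\beta(0)+\eta$;*

*(ii) $F(\gamma)\le F(\gamma')+\eta\|\gamma'-\gamma\|_\infty$ for every feasible $\gamma'$;*

*(iii) $f(x)=F(\gamma)$, and $(x,\mu)$ is an $\eta$-KKT pair;*

*(iv) $|\mu|\le\ell(g(x)^+)$.*

*Proof.* Choose a continuous $\ell_0:R\to R_+$ with compact support in $(0,\delta)$ such that $\ell_0<\ell$ on $[0,\delta]$ and $\int\ell_0>\Delta$. Define the nonlinear Lagrangian

$$L=f+\Phi\circ g,\qquad\Phi(t)=\int_{-\infty}^t\ell_0(s)\,ds.$$

Since $\Phi(\delta)>\Delta$, we can choose $a$ and $c$ with

$$\max_{K_0}f\circ\gamma_0<a<\beta(\delta),\qquad\beta(0)<c<\beta(0)+\eta,\qquad c-a<\Phi(\delta).$$

We use $L$ to enlarge the feasible set, and we keep $f$ as the objective. Put

$$\Omega=\{y\in X:\max\{f(y),a\}+\Phi(g(y))\le c\}.$$

This set is closed and contains $\{y\in X_0:f(y)\le c\}$. On $\Omega$ we have $\Phi(g)\le c-a<\Phi(\delta)$, and hence $g<\delta$. A point $y\in X$ with $f(y)>a$ lies in $\Omega$ exactly when $L(y)\le c$.

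The set $\Gamma_\Omega=\{\gamma\in\Gamma:\gamma(K)\subseteq\Omega\}$ is therefore nonempty and complete. On it $F$ is continuous and $\beta(\delta)\le F\le c$. Proposition 2.1 gives $\gamma\in\Gamma_\Omega$ with

$$F(\gamma)\le F(\gamma')+\tfrac\eta3\|\gamma'-\gamma\|_\infty,\qquad\forall\gamma'\in\Gamma_\Omega.\tag{3.3}$$

Assertion (i) holds. A feasible $\gamma'$ either lies in $\Gamma_\Omega$ or has $F(\gamma')>c\ge F(\gamma)$, so (ii) holds as well.

Let $M=\{x\in\gamma(K):f(x)=F(\gamma)\}$. This set is compact and nonempty, and $f>a$ on it. Put $r=\ell_0\circ g$. We claim that some $x\in M$ is $(r(x),\eta/2)$-critical. Proposition 2.2 then gives (iii) and (iv).

*Case 1: $K$ is a point and $K_0=\emptyset$.* Write $M=\{x\}$. The function

$$y\mapsto\max\{f(y)-f(x),\,L(y)-L(x)\}+\tfrac\eta3\|y-x\|$$

vanishes at $x$ and is nonnegative for $y\in X$ near $x$. This is clear if $L(y)>L(x)$. Otherwise $y\in\Omega$, and (3.3) applies. Hence

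$$0\in\operatorname{co}\big(\partial f(x)\cup\partial L(x)\big)+\tfrac\eta3B+N_X(x).$$

Since $\partial L(x)\subseteq\partial f(x)+r(x)\partial g(x)$, the claim follows.

*Case 2: $X$ is convex.* Suppose the claim is false. The set of $x\in X$ that are $(r(x),\eta/2)$-critical is closed. So for some $\rho>0$ the set

$$A=\{y\in X:\operatorname{dist}(y,M)\le2\rho\}$$

contains no such point and lies in $U=\{y\in X:f(y)>a\}$. Take the flow $z$ of Proposition 2.3, with $\eta/2$ in place of $\eta$.

Points with $f\le a$ do not move, and these include the points of $\gamma_0(K_0)$. Along every other trajectory $f$ stays above $a$, and $L$ is nonincreasing by (2.1). Thus $\gamma_t=z(t,\gamma(\cdot))$ belongs to $\Gamma_\Omega$ for $t>0$, and $\|\gamma_t-\gamma\|_\infty\le t$.

Let $0<t\le\rho$. A point within distance $\rho$ of $M$ stays in $A$ up to time $t$, so its $f$-value falls by at least $\eta t/2$. On the rest of $\gamma(K)$, compactness gives $f\le F(\gamma)-\sigma$ for some $\sigma>0$. For small $t$ we obtain $F(\gamma_t)\le F(\gamma)-\eta t/2$, which contradicts (3.3). □

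The threshold in (3.2) cannot be lowered, even for (P).

**PROPOSITION 3.2.** *Let $\delta,\eta>0$, let $\ell:[0,\delta]\to(0,\infty)$ be continuous, and let $\Delta>\int_0^\delta\ell$. There is a problem (P) with $n=m=1$, $C^1$ data, $\inf_Xf>0$ and $\beta(0)-\beta(\delta)=\Delta$ in which every $\eta$-KKT pair with $g(x)\le\delta$ has $\mu>\ell(g(x)^+)$. It has a strictly feasible point, and it is convex if $\ell$ is nonincreasing.*

*Proof.* Extend $\ell$ continuously to $R$ by constants, and put

$$\theta=\frac1\Delta\int_0^\delta\ell<1,\qquad Q(t)=\frac1\theta\int_0^t\ell(s)\,ds.$$

Then $Q$ is an increasing $C^1$ diffeomorphism of $R$, and $Q(\delta)=\Delta$. Choose $C>\eta/(1-\theta)$ and set

$$X=(-\infty,2\Delta/C],\qquad f(x)=1+2\Delta-Cx,\qquad g(x)=Q^{-1}(Cx).$$

We have $f\ge1$ on $X$ and $\beta(t)=1+2\Delta-Q(t)$ for $0\le t\le\delta$.

Every point of $X(\delta)$ is interior to $X$, and $g'=C\theta/\ell(g)$. So an $\eta$-KKT pair with $g(x)\le\delta$ satisfies

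$$\mu\ge\frac{1-\eta/C}{\theta}\,\ell(g(x))>\ell(g(x))=\ell(g(x)^+).$$

Negative points are strictly feasible. If $\ell$ is nonincreasing, then $Q$ is concave and $g$ is convex. □

We can now compute the exact cost of complementarity. For $\kappa>0$ put

$$\Lambda^*=\begin{cases}\Delta/\delta,&\Delta\le\kappa,\\(\kappa/\delta)\,e^{\Delta/\kappa-1},&\Delta>\kappa.\end{cases}$$

**PROPOSITION 3.3.** *Suppose that $X$ is convex, or that $K$ is a point and $K_0=\emptyset$, and assume (3.1). For all $\eta>0$ and $\Lambda>\Lambda^*$, assertions (i)–(iii) of Proposition 3.1 can be achieved together with*

$$\sum_j\mu_jg_j(x)\le\kappa,\qquad|\mu|\le\Lambda.\tag{3.4}$$

*If $0<\Lambda<\Lambda^*$, there is a convex problem (P) with the same $\Delta$ in which no $\eta$-KKT pair with $g(x)\le\delta$ satisfies (3.4).*

*Proof.* Take $\ell(t)=\min\{\Lambda,\kappa/t\}$, with $\ell(0)=\Lambda$. Its integral over $[0,\delta]$ is $\Lambda\delta$ if $\Lambda\delta\le\kappa$, and $\kappa+\kappa\ln(\Lambda\delta/\kappa)$ otherwise. This is strictly increasing in $\Lambda$ and equals $\Delta$ at $\Lambda^*$.

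Condition (iv) implies (3.4), and the two are equivalent when $m=1$. Apply Propositions 3.1 and 3.2. □

**REMARK 3.1.** 1. Let $K$ be a point, $K_0=\emptyset$, $\inf_Xf>0$ and $\delta=\eta=\kappa=\epsilon$. Then $\Delta<M_P$. For every closed $X$ we recover [12, Proposition 4.5], with the additional conclusions

$$\sum_j\mu_jg_j(x)\le\epsilon,\qquad|\mu|\le e^{\Delta/\epsilon}.$$

Without complementarity, a constant $\ell$ gives $|\mu|\le M_P/\epsilon$.

2. The proof printed in [12] uses an inequality $sf^{r-1}(x_\epsilon)\ge1$, in the notation there, which in fact holds in the opposite direction. Our proof does not depend on that argument and confirms the statement.

3. Applying Ekeland's principle in a space of paths is a classical idea [3, 16]. Controlling a multiplier by the variation of a minimax value is related to Struwe's monotonicity method [18]. The set $\Omega$ is what removes the need for a constraint qualification here. Both its objective $f$ and its constraint $L$ contain $f$ with coefficient one, so every Fritz John relation between them is a KKT relation for (P).

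## 4. Approximate KKT Values and the Topology of the Feasible Set

Proposition 3.1 places $f(x)$ between $\beta(\delta)$ and $\beta(0)+\eta$. In this section we work with the unrelaxed set $X_0$ and locate the levels exactly. We do not assume that $f$ is bounded below. Write

$$X_0^a=\{x\in X_0:f(x)\le a\}.$$

Fix a continuous weight $w:(0,\infty)\to(0,\infty)$.

**DEFINITION 4.1.** *A point $x$ is $\epsilon$-tight if $g(x)\le\epsilon$, $\operatorname{dist}(x,X_0)\le\epsilon$, and there is an $\epsilon$-KKT pair $(x,\mu)$ such that $|\mu|\le\epsilon\,w(g(x))$ in case $g(x)>0$.*

*A number $c$ is a $w$-KKT value if for every $\epsilon>0$ some $\epsilon$-tight $x$ has $|f(x)-c|\le\epsilon$. A point $\bar x\in X_0$ is a $w$-KKT point if for every $\epsilon>0$ some $\epsilon$-tight $x$ has $\|x-\bar x\|\le\epsilon$.*

The $w$-KKT values form a closed set. If $X_0$ is compact, they are exactly the values of $f$ at the $w$-KKT points. The choice $w(t)=1/t$ gives the complementarity condition $\sum_j\mu_jg_j(x)\le\epsilon$.

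Our assumption in this section is

$$X\text{ is convex}\qquad\text{and}\qquad\int_0^1w(t)\,dt=+\infty.\tag{4.1}$$

The flow of Proposition 2.3 may leave $X_0$. We show that it can be kept inside any prescribed neighbourhood of $X_0$, however thin that neighbourhood is at infinity.

**PROPOSITION 4.1.** *Assume (4.1). Let $a<b$, $\epsilon>0$, $T=2(b-a)/\epsilon$ and $S\subseteq X_0^b$. Suppose that no $\epsilon$-tight point satisfies both $a\le f(x)\le b$ and $\operatorname{dist}(x,S)\le T$. Then for every open neighbourhood $O$ of $X_0$ in $X$ there is a continuous map $z:[0,T]\times S\to O$ such that, for all $y\in S$,*

*(i) $z(0,y)=y$ and $\|z(t,y)-y\|\le T$;*

*(ii) $f(z(t,y))$ is nonincreasing in $t$, and $f(z(T,y))\le a$.*

*Proof.* Shrink $O$ so that $g<\epsilon$ and $\operatorname{dist}(\cdot,X_0)<\epsilon$ on $O$. Put $\kappa=\epsilon/2$ and $\Psi(t)=\kappa\int_1^tw$. The function $\Psi$ is strictly increasing and tends to $-\infty$ as $t\downarrow0$.

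For $\rho\ge0$ let

$$q(\rho)=\min\big\{1,\ \inf\{g(y):y\in X\setminus O,\ \|y\|\le\rho\}\big\}.$$

This function is nonincreasing, and it is positive by compactness. Every $y\in X$ with $g(y)<q(\|y\|)$ belongs to $O$.

A positive nonincreasing function on $R_+$ has a positive continuous minorant. Hence there is a continuous $s:X\to(0,\infty)$ with

$$\Psi(s(y))+b-a+1<\Psi\big(q(\|y\|+T)\big),\qquad\forall y\in X.\tag{4.2}$$

Define a continuous function $r$ on $X$ by setting $r=0$ where $g\le s/2$, and

$$r=\kappa\,w(g)\min\{1,\,2g/s-1\}\quad\text{where }g>s/2.$$

Let

$$A=\{x\in\operatorname{cl}O:a\le f(x)\le b,\ \operatorname{dist}(x,S)\le T\},\qquad U=\{x\in X:f(x)>a-1\}.$$

An $(r(x),\kappa)$-critical point $x\in A$ would be $\epsilon$-tight by Proposition 2.2. So there is none, and Proposition 2.3 provides a flow $z$ with rate $\kappa$.

Fix $y\in S$ and write $z(t)=z(t,y)$. The total decrease of $f$ along this trajectory is at most $b-a+1$, since the trajectory is constant or stays in $U$. We show that $z(t)\in O$ for $t\le T$.

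If $g(z(t))\le s(z(t))$, then (4.2) gives $g(z(t))<q(\|z(t)\|)$, so $z(t)\in O$.

Otherwise let $t'<t$ be the last time at which $g\circ z=s\circ z$. Such a time exists because $g(y)\le0$. On $[t',t]$ we have $r(z)=\Psi'(g(z))$, so $f+\Psi\circ g$ is nonincreasing there by (2.1). Using (4.2) and $\|z(t)\|\le\|z(t')\|+T$, we get

$$\Psi(g(z(t)))\le\Psi(s(z(t')))+b-a+1<\Psi\big(q(\|z(t)\|)\big).$$

Again $z(t)\in O$.

Finally, suppose $f(z(T))>a$. Then the trajectory lies in $A$ throughout $[0,T]$, and (2.1) gives $f(z(T))\le b-\kappa T=a$, a contradiction. □

Let $H^*$ denote Čech (Alexander–Spanier) cohomology with coefficients in a field. Besides homotopy invariance and exactness, we use two standard facts [17, Chapter 6].

- **Tautness.** The cohomology of a closed subset, or closed pair, in a metric space is the direct limit of that of its open neighbourhoods.
- **Products.** If two open sets cover a space, and two classes vanish on the first and second set respectively, then their cup product vanishes.

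The following is our second main result.

**PROPOSITION 4.2.** *Assume (4.1).*

*(i) If $a<b$ and $[a,b]$ contains no $w$-KKT value, then $H^*(X_0^b,X_0^a)=0$. Thus restriction $H^*(X_0^b)\to H^*(X_0^a)$ is an isomorphism.*

*(ii) If $M_P$ is finite, it is a $w$-KKT value.*

*(iii) Let $p_0,p_1\in X_0$ and*

$$c=\inf\{\max_Sf:\ S\subseteq X_0\text{ compact and connected},\ p_0,p_1\in S\}.$$

*If $\max\{f(p_0),f(p_1)\}<c<+\infty$, then $c$ is a $w$-KKT value.*

*Proof.* Suppose $[a,b]$ contains no $w$-KKT value. Since $[a,b]$ is compact, there is $\epsilon>0$ such that no $\epsilon$-tight point has $a\le f(x)\le b$. Proposition 4.1 then applies to every $S\subseteq X_0^b$.

(i) By tautness, a class in $H^*(X_0^b,X_0^a)$ is the restriction of a class in $H^*(W_b,W_a)$, where $W_a\subseteq W_b$ are open neighbourhoods of $X_0^a$ and $X_0^b$ in $X$. The set

$$O=X\cap\big(W_b\cup\{f>b\}\big)\cap\big(W_a\cup\{f>a\}\big)$$

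is an open neighbourhood of $X_0$ in $X$. Apply Proposition 4.1 with $S=X_0^b$. The resulting map is a homotopy of maps of pairs $(X_0^b,X_0^a)\to(W_b,W_a)$. It starts at the inclusion and ends at a map with image in $W_a$. Hence the class is zero.

(ii) Otherwise some interval $[a,b]$ with $a<M_P<b$ contains no $w$-KKT value. But $X_0^a=\emptyset\ne X_0^b$, so $H^0(X_0^b,X_0^a)\ne0$. This contradicts (i).

(iii) Otherwise there is an interval $[a,b]$ without $w$-KKT values such that $\max\{f(p_0),f(p_1)\}<a<c<b$. Choose a compact connected $S\subseteq X_0^b$ containing $p_0$ and $p_1$. Let $z_k$ be given by Proposition 4.1 for $O_k=\{x\in X:\operatorname{dist}(x,X_0)<1/k\}$. The sets

$$S_k=z_k(\{T\}\times S)\cup z_k([0,T]\times\{p_0,p_1\})$$

are compact, connected and uniformly bounded. They contain $p_0$ and $p_1$, and they lie in $O_k\cap\{f\le a\}$. A subsequence converges in the Hausdorff metric to a compact connected subset of $X_0^a$ containing $p_0$ and $p_1$. This contradicts $a<c$. □

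**REMARK 4.1.** 1. The integral condition in (4.1) is necessary, already for (ii). Suppose $\int_0^1w<\infty$ and put $Q(t)=\int_0^t(1+w)$ for $t\ge0$. Let $X=R$ and $f(x)=-x$. Let $g(x)=x$ for $x\le0$ and $g(x)=Q^{-1}(x)$ for $x>0$.

The data are Lipschitz and $M_P=0$. For $\epsilon<1/2$, an $\epsilon$-KKT pair must have $g(x)>0$ and

$$\mu\ge(1-\epsilon)\big(1+w(g(x))\big)>\epsilon\,w(g(x)).$$

So there is no $w$-KKT value.

2. Under (4.1), every local minimizer $\bar x$ is a $w$-KKT point. To see this, apply (ii) to $f+\|\cdot-\bar x\|^2$ on the intersection of $X$ with a small closed ball around $\bar x$. With $w(t)=1/(t\ln(e+1/t))$, we obtain pairs $(x_k,\mu^k)$ with $x_k\to\bar x$, with residuals tending to zero, and with

$$|\mu^k|\,g(x_k)\ln\big(e+1/g(x_k)\big)\to0.$$

The expression is read as zero when $x_k$ is feasible. This improves the complementarity condition of [2] by a logarithmic factor.

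We finish with a multiplicity result and a criterion for exact multipliers. The *cup-length* of $X_0$ is the supremum of the numbers of positive-degree classes in $H^*(X_0)$ that have a nonzero product.

Following [4], we call $\bar x\in X_0$ *quasinormal* if no nonzero $\nu\in R^m_+$ has both of the following properties:

- $0\in\sum_j\nu_j\partial g_j(\bar x)+N_X(\bar x)$;
- some sequence $x_k\to\bar x$ in $X$ satisfies $g_j(x_k)>0$ whenever $\nu_j>0$.

The Mangasarian–Fromovitz qualification implies quasinormality.

**PROPOSITION 4.3.** *Assume (4.1).*

*(i) If $X_0$ is compact and has cup-length at least $k$, then (P) has at least $k+1$ distinct $w$-KKT points.*

*(ii) A quasinormal $w$-KKT point $\bar x$ is a KKT point. That is, there is $\mu\in R^m_+$ with $\mu_jg_j(\bar x)=0$ for all $j$ and $0\in\partial f(\bar x)+\sum_j\mu_j\partial g_j(\bar x)+N_X(\bar x)$.*

*Proof.* (i) We follow the classical Lusternik–Schnirelmann argument, with Proposition 4.1 in place of a deformation of $X_0$.

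We may assume that there are finitely many $w$-KKT points. Let their values be $c_1<\dots<c_N$, and put $c_{N+1}=+\infty$. By Proposition 4.2(ii), $c_1=M_P$. Let $\alpha_1,\dots,\alpha_N\in H^*(X_0)$ have positive degrees, and put $\pi_0=1$ and $\pi_i=\alpha_1\cdots\alpha_i$.

We prove by induction that $\pi_i$ vanishes on $X_0^b$ for every $b<c_{i+1}$. For $i=N$ this gives $\pi_N=0$, and hence $N\ge k+1$. For $i=0$ the sets in question are empty.

Let $i\ge1$, put $c=c_i$, and let $Z$ be the finite set of $w$-KKT points at level $c$. By tautness, there is $\rho>0$ such that $\alpha_i$ vanishes on

$$D=\{x\in X_0:\operatorname{dist}(x,Z)<2\rho\}.$$

Since $X_0$ is compact, there is $\epsilon>0$ such that every $\epsilon$-tight point with $|f(x)-c|\le\epsilon$ has $\operatorname{dist}(x,Z)<\rho$. Choose

$$0<\sigma<\min\{\epsilon,\ \epsilon\rho/4,\ c_{i+1}-c\}.$$

Proposition 4.1 applies with $a=c-\sigma$, $b=c+\sigma$ and $S=X_0^b\setminus D$, because $T=4\sigma/\epsilon<\rho$.

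Extend $\pi_{i-1}$ to a class on an open neighbourhood $O$ of $X_0$ in $X$. By the induction hypothesis and tautness, this class vanishes on an open neighbourhood $W\subseteq O$ of $X_0^a$. Replace $O$ by $O\cap(W\cup\{f>a\})$. Proposition 4.1 deforms $S$ into $W$ within $O$, so $\pi_{i-1}$ vanishes on $S$.

By tautness it vanishes on an open neighbourhood of $S$ in $X_0^b$. This neighbourhood and $D\cap X_0^b$ cover $X_0^b$. Hence $\pi_i$ vanishes on $X_0^b$. Proposition 4.2(i) extends this to every level below $c_{i+1}$, which completes the induction.

(ii) Take $(1/k)$-KKT pairs $(x_k,\mu^k)$ with $x_k\to\bar x$. Suppose $|\mu^k|\to\infty$ along a subsequence, and let $\nu$ be a cluster point of $\mu^k/|\mu^k|$ along it. Passing to the limit gives $0\in\sum_j\nu_j\partial g_j(\bar x)+N_X(\bar x)$. Along a further subsequence, the sign condition gives $g_j(x_k)>0$ whenever $\nu_j>0$. This contradicts quasinormality.

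So $\mu^k$ has a cluster point $\mu$, and $\mu$ satisfies the required inclusion. If $\mu_j>0$, then $g_j(x_k)>0$ along a subsequence, and therefore $g_j(\bar x)=0$. □

**REMARK 4.2.** 1. Suppose that $X$ is convex, $X_0$ is compact and every feasible point is quasinormal. Then Propositions 4.2 and 4.3(i) hold for exact KKT points and their values. Compared with the deformation theorems in [11, 13], the qualification is weaker and the data need only be Lipschitz. Our conclusion concerns cohomology, whereas theirs concerns homotopy type.

2. In general, approximate KKT points cannot be replaced by exact ones. Let $X=R^2$ and $f(x)=-x_1$, with constraints

$$0\le x_1\le1,\qquad0\le x_2\le x_1^2,\qquad x_2(x_1^2-x_2)\le0.$$

The feasible set consists of two arcs that meet tangentially at the origin. The mountain pass value between $(1,0)$ and $(1,1)$ is $0$, and the origin is the only feasible point at that level.

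The active gradients there are $(-1,0)$, $(0,\pm1)$ and $(0,0)$, so the origin is not a KKT point. This happens although the tangent cone equals the linearized cone, a condition that does guarantee multipliers at a minimizer. On the other hand, for small $t>0$ only the last constraint is violated at $(t,t^2/2)$. The multiplier $t^{-3}$ gives zero residual there, with complementarity error $t/4$.

3. At saddle levels, convexity of $X$ cannot be weakened to closedness. Take the same two arcs as $X$, with $f(x)=-x_1$ and $g\equiv-1$. Then $N_X(0)=\{v:v_1\le0\}$, and $\operatorname{dist}(-\nabla f(x),N_X(x))\ge1/\sqrt5$ whenever $x_1<1$. So the conclusions of Proposition 3.1 for paths and of Proposition 4.2(iii) fail.

A nonconvex closed set can still be handled by writing it as the inequality $\operatorname{dist}(x,X)\le0$ on $R^n$. It is then relaxed like the other constraints.

## 5. Conclusions

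For locally Lipschitz programs with a convex set constraint, the approximate KKT condition of Huang and Yang holds for minimax problems satisfying (3.1). It also holds at every level where the Čech cohomology of the feasible level sets changes. Neither result needs a constraint qualification or a compact feasible set, and the first covers the original minimization problem over any closed set. Two integral tests, (3.2) and (4.1), govern the size of the multipliers and the rate of complementarity, and neither threshold can be improved.
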